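# A Dimension-Counting Proof of the Prediction Error Bound for Quantum Machine Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiao, Li, Lu and Yang state that a data re-uploading quantum machine learning (QML) model with $T$ trainable gates, fitted to $N$ samples by least squares, has expected prediction error $\tilde O(T/N)$. We give a one-page proof that uses no covering numbers, perturbation estimates or symmetrization. It counts the dimension of a space of polynomials and applies Cramer's rule. The original argument relies on a variance inequality that is missing from its hypotheses, and a single-qubit example shows that the theorem is false without such an assumption. Our proof gives $O(T\log N/N)$ whenever that inequality holds, for any number of qubits and any input precision. For arbitrary distributions with bounded labels, the same proof gives a bound that is optimal up to the logarithm.

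## I. Introduction

A QML model is a parameterized quantum circuit whose gates are tuned on a finite training set. Even with a perfect optimizer, the trained circuit is generally worse on new data than the best circuit of the same architecture. This gap is the *prediction error*, and its decay determines how much data the architecture needs.

The generalization bounds of Caro et al. [2] limit the prediction error to $O(\sqrt{T\log T/N})$. They rest on covering numbers of circuits, which were also estimated by Du et al. [3]. Rates of order $1/N$ are classical for least squares [5], and Huang, Kueng and Preskill [4] obtained such a rate for quantum processes by minimizing over a packing net. The main theorem of Chen et al. [1] asserts the rate $\tilde O(T/N)$ for the empirical minimizer of a data re-uploading model.

The earlier routes to this rate that we know of all approximate the model by a finite net. The shortest one bounds the sensitivity of the circuit to its gates, builds a net of unitaries, and proves an exponential bound at each net point. It then transfers that bound to the empirical minimizer and balances the size of the net against its radius. The proof in [1] also uses a ghost sample and simulates re-uploading circuits by larger linear models. Offset Rademacher complexities [6] use symmetrization and contraction, after which a covering estimate is still needed.

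Our proof does not approximate the model. We attach to the training set a positive function of the gates that has mean one at each fixed circuit and is exponentially large at any empirical minimizer that predicts badly. This function lies in a fixed vector space of dimension $N^{O(T)}$, so its expected maximum is at most $N^{O(T)}$. Taking logarithms proves the theorem.

The statement in [1] needs one correction. Its proof uses inequality (V) below, which holds when the model contains the regression function but can fail otherwise. **Read as a claim about all distributions with bounded labels, the theorem is false** (Theorem 2). This is an instance of the known slow convergence of least squares on non-convex classes [7, 8]. We prove the claimed rate in every case where (V) holds, and we determine the worst-case rate in general, up to a logarithm.

The ingredients have precedents. Caro and Datta [9] used the polynomial dependence of a circuit on its gates to bound its pseudo-dimension. Normalized products of exponentiated losses underlie the risk bounds of Zhang [10] and of Grünwald and Mehta [11], which are the closest in method to ours. Quadratic substitutes for the exponential appear in Catoni's work [12]. Proposition 1 is the classical interpolation property of Fekete points (see [13]), and the post-selection technique [14] similarly pays a dimension factor for uniformity. Our contribution is to combine these ideas so that the metric part of the argument disappears.

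## II. Results

*Problem formulation.* We consider models

$$
f_\theta(x)=\langle 0|U_\theta(x)^\dagger\,\mathcal O\,U_\theta(x)|0\rangle,\qquad
U_\theta(x)=W_T(x)\,G_T\cdots W_1(x)\,G_1\,W_0(x).
$$

Here $\mathcal O$ is Hermitian, and each trainable gate $G_j$ acts on one or two specified qubits. The $W_j(x)$ are arbitrary non-trainable unitaries, measurable in $x$. This includes all data re-uploading models. The model is *linear* if only $W_0$ depends on $x$.

The parameters matter only through the gates, so we identify $\theta$ with the list $(G_1,\dots,G_T)$. Take the real and imaginary parts of the matrix entries as coordinates. All such lists of unitaries then form a compact set $K\subset\mathbb R^d$ with $d\le 32T$. The lists allowed by the architecture form an arbitrary subset $\Theta\subseteq K$, and the hypothesis space is $\mathcal H=\{f_\theta:\theta\in\Theta\}$.

The training set $S=(z_1,\dots,z_N)$ consists of independent copies of $z=(x,y)\sim\mathcal P$. Put

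$$
R(f)=\mathbb E\,(f(x)-y)^2,\qquad \hat R_S(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2 .
$$

As in [1], let $\theta^*$ and $\hat\theta$ minimize $R(f_\theta)$ and $\hat R_S(f_\theta)$ over $\Theta$, with $\hat\theta$ measurable in $S$. Write $f^*=f_{\theta^*}$. The prediction error is

$$
\mathcal E(\theta)=R(f_\theta)-R(f^*).
$$

Norms of functions are $L^2$ norms under the law of $x$. The regression function is $\eta(x)=\mathbb E[y\mid x]$, and the *approximation error* is $A=\|f^*-\eta\|^2$.

The variance estimate in [1, Appendix C, Lemma 8] uses the inequality

$$
\|f_\theta-f^*\|^2\le 2\,\mathcal E(\theta)\qquad\text{for all }\theta\in\Theta. \tag{V}
$$

It is justified there by strong convexity of the loss, but $\mathcal H$ need not be convex. The following standard lemma records what does hold.

**Lemma 1.** *For every $\theta\in\Theta$ we have $\|f_\theta-f^*\|^2\le 2\mathcal E(\theta)+4A$. Inequality (V) holds if $\eta\in\mathcal H$ or if $\mathcal H$ is convex.*

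*Proof.* Since $R(f)=\|f-\eta\|^2+R(\eta)$, we have $\|f_\theta-\eta\|^2=\mathcal E(\theta)+A$. Hence $\|f_\theta-f^*\|^2\le2(\mathcal E(\theta)+A)+2A$. If $\eta\in\mathcal H$, then $A=0$. If $\mathcal H$ is convex, minimality of $f^*$ along the segment to $f_\theta$ gives $\langle f_\theta-f^*,f^*-\eta\rangle\ge0$, so $\mathcal E(\theta)\ge\|f_\theta-f^*\|^2$. ∎

*Main results.* Part (a) of the next theorem is the main theorem of [1] with its implicit hypothesis stated.

**Theorem 1.** *Consider a data re-uploading model with at most $T$ trainable gates. Suppose that $\|\mathcal O\|\le B$ and $|y|\le B$, where $B>0$, and put*

$$
\varepsilon=4096\,B^2\,\frac{T\ln(8N+1)}{N}.
$$

*(a) If (V) holds, then $\mathbb E\,\mathcal E(\hat\theta)\le\varepsilon$.*

*(b) With no further assumption, $\mathbb E\,\mathcal E(\hat\theta)\le\varepsilon+\sqrt{8A\varepsilon}$.*

*For $\delta\in(0,1)$, each bound holds for $\mathcal E(\hat\theta)$ itself with probability at least $1-\delta$, once $\varepsilon$ is increased by $128B^2\ln(1/\delta)/N$.*

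For re-uploading models on $n$ qubits, the appendix of [1] works with $q$-bit inputs and obtains $\tilde O(nqT/N)$. Theorem 1 needs neither the finite precision nor the factor $nq$.

The next result shows that (V) cannot be dropped from (a), and that both terms in (b) are needed.

**Theorem 2.** *Take $B=1$.*

*(a) There are a single-qubit linear model with $T=1$ and a fixed distribution such that $\mathbb E\,\mathcal E(\hat\theta)\ge N^{-2/3}/576$ for all large $N$.*

*(b) For $N\ge2T$ and $0\le A\le1/8$, there is a linear model with $T$ trainable gates and the following property. Every learner with values in $\mathcal H$ has, for some distribution with approximation error $A$, expected prediction error at least*

$$
\frac{T}{16N}+\frac18\sqrt{\frac{AT}{N}} .
$$

We also recover the companion lower bound of [1]. It concerns the *Gaussian denoise problem*, in which $y=f_{\theta^*}(x)+\xi$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. These labels are unbounded, so we supply an upper bound for this setting as well.

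**Theorem 3.** *In the Gaussian denoise problem, every model with $T$ trainable gates and $\|\mathcal O\|\le B$ satisfies*

$$
\mathbb E\,\mathcal E(\hat\theta)\le768\,(B^2+\sigma^2)\,\frac{T\ln(8N+1)}{N}.
$$

*Conversely, for each $T$ there are a linear model with $\|\mathcal O\|=1$ and an input distribution with the following property. If $N\ge\sigma^2T/2$, every learner has expected prediction error at least $\sigma^2T/(16N)$ for some $\theta^*$.*

## III. Discussion

The proof of Theorem 1 uses two facts about the circuit: its output is bounded, and it is a polynomial of low degree in the entries of the trainable gates. The encoding affects only the coefficients of this polynomial, which is why re-uploading needs no separate treatment. Gate sharing is equally easy. If each of the $T$ gates occurs up to $M$ times, the degrees are multiplied by $M$, and $\ln(8N+1)$ becomes $\ln(8MN+1)$.

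Theorems 1 and 2 also show that the prediction error depends on the approximation error. Up to logarithms, the worst case is $T/N+\sqrt{AT/N}$. The quadratic improvement over generalization bounds therefore survives while $A$ is of order at most $T/N$, and it can be lost entirely when $A$ is a constant. We have not determined whether the factor $\ln N$ is necessary.

## Methods

The following fact of linear algebra takes the place of the covering number.

**Proposition 1.** *Let $\mathcal V$ be a real vector space of continuous functions on a compact set $K$, of finite dimension $D\ge1$. Then there are points $\theta_1,\dots,\theta_D\in K$ such that*

$$
|p(\theta)|\le\sum_{k=1}^D|p(\theta_k)|\qquad\text{for all }p\in\mathcal V\text{ and }\theta\in K .
$$

The points need not be close to $\theta$, so there is no radius to choose and no discretization error. The proof is in Appendix A.

*Proof sketch of Theorem 1.* Let $g_\theta$ be the loss of $f_\theta$ minus the loss of $f^*$. We multiply the weights $1-\lambda g_\theta+\lambda^2g_\theta^2$ over the sample and normalize the product to have mean one. The weights are polynomials in $\theta$, so Proposition 1 bounds the product from above. They dominate $e^{-\lambda g_\theta}$, so empirical optimality bounds the product from below. Lemma 1 and Appendices A and B form the complete proof.

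*Proof sketch of Theorems 2 and 3.* In the counterexample, $\mathcal H$ is an ellipse and $\eta$ is the center of curvature at its nearest point. The risk is then flat to fourth order, and sampling noise moves the minimizer by about $N^{-1/6}$. The minimax bounds use Assouad's hypercube method [15]. The details are in Appendices C and D.

## References

1. Q. Chen, Y. Jiao, Y. Li, X. Lu and J. Z. Yang, *Near-optimal prediction error estimation for quantum machine learning models*, arXiv:2510.18208 (2025).
2. M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio and P. J. Coles, *Generalization in quantum machine learning from few training data*, Nat. Commun. **13**, 4919 (2022).
3. Y. Du, Z. Tu, X. Yuan and D. Tao, *Efficient measure for the expressivity of variational quantum algorithms*, Phys. Rev. Lett. **128**, 080506 (2022).
4. H.-Y. Huang, R. Kueng and J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, Phys. Rev. Lett. **126**, 190505 (2021).
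5. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression* (Springer, 2002).
6. T. Liang, A. Rakhlin and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, arXiv:1502.06134 (2015).
7. W. S. Lee, P. L. Bartlett and R. C. Williamson, *The importance of convexity in learning with squared loss*, IEEE Trans. Inf. Theory **44**, 1974 (1998).
8. G. Lecué and S. Mendelson, *Sharper lower bounds on the performance of the empirical risk minimization algorithm*, Bernoulli **16**, 605 (2010).
9. M. C. Caro and I. Datta, *Pseudo-dimension of quantum circuits*, arXiv:2002.01490 (2020).
10. T. Zhang, *Information-theoretic upper and lower bounds for statistical estimation*, IEEE Trans. Inf. Theory **52**, 1307 (2006).
11. P. D. Grünwald and N. A. Mehta, *A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity*, arXiv:1710.07732 (2017).
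12. O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist. **48**, 1148 (2012).
13. L. Bos, *Fekete points as norming sets*, Dolomites Res. Notes Approx. **11**, 26 (2018).
14. M. Christandl, R. König and R. Renner, *Postselection technique for quantum channels with applications to quantum cryptography*, Phys. Rev. Lett. **102**, 020504 (2009).
15. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Chap. 2.

## Appendix A: Proof of Proposition 1

Take a basis $p_1,\dots,p_D$ of $\mathcal V$ and put $v(\theta)=(p_1(\theta),\dots,p_D(\theta))$. The vectors $v(\theta)$ span $\mathbb R^D$, because the $p_k$ are linearly independent. By compactness, choose $\theta_1,\dots,\theta_D$ to maximize $|\det(v(\theta_1),\dots,v(\theta_D))|$. The maximum is positive.

By Cramer's rule, $v(\theta)=\sum_kc_kv(\theta_k)$, where each $c_k$ is a ratio of two such determinants with the maximal one in the denominator. Thus $|c_k|\le1$. Every $p\in\mathcal V$ is a linear functional of $v$, so $p(\theta)=\sum_kc_kp(\theta_k)$. ∎

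## Appendix B: Proof of Theorem 1

Set $\Delta=0$ in case (a) and $\Delta=2A$ in case (b). Fix $t\in(0,1]$ and let $\lambda=t/(64B^2)$. For $\theta\in K$ define

$$
g_\theta(z)=(f_\theta(x)-y)^2-(f^*(x)-y)^2,\qquad w_\theta=1-\lambda g_\theta+\lambda^2g_\theta^2 .
$$

We have $|g_\theta|\le4B^2$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. Hence $w_\theta\ge e^{-\lambda g_\theta}$. The function $\bar w(\theta)=\mathbb E_z\,w_\theta(z)$ is positive, and it is continuous by dominated convergence. Put

$$
L_S(\theta)=\bar w(\theta)^{-N}\prod_{i=1}^Nw_\theta(z_i)>0 .
$$

By independence, $\mathbb E\,L_S(\theta)=1$ for each fixed $\theta\in K$. We bound $L_S(\hat\theta)$ from both sides.

*Upper bound.* Each gate occurs once in $U_\theta(x)$, so $f_\theta(x)$ is a real polynomial of degree at most $2$ in each coordinate of $\theta$. In each coordinate, $g_\theta$ then has degree at most $4$, $w_\theta$ at most $8$, and $\prod_iw_\theta(z_i)$ at most $8N$. Therefore $L_S$ lies in the space

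$$
\mathcal V=\{\,Q/\bar w^N:\ Q\text{ a real polynomial of degree at most }8N\text{ in each coordinate}\,\}.
$$

This space does not depend on $S$, and its dimension is $D\le(8N+1)^{32T}$. Proposition 1 gives

$$
\mathbb E\,L_S(\hat\theta)\le\sum_{k=1}^D\mathbb E\,L_S(\theta_k)=D. \tag{B1}
$$

*Lower bound.* Let $\theta\in\Theta$. Since $g_\theta=(f_\theta-f^*)(f_\theta+f^*-2y)$, either (V) or Lemma 1 gives

$$
\mathbb E_z\,g_\theta^2\le16B^2\|f_\theta-f^*\|^2\le32B^2(\mathcal E(\theta)+\Delta).
$$

As $\mathbb E_z\,g_\theta=\mathcal E(\theta)\ge0$ and $t\le1$, it follows that

$$
\bar w(\theta)\le1-\lambda\mathcal E(\theta)+\tfrac{\lambda t}{2}(\mathcal E(\theta)+\Delta)\le\exp\!\big(-\tfrac\lambda2(\mathcal E(\theta)-t\Delta)\big).
$$

Empirical optimality gives $\sum_ig_{\hat\theta}(z_i)\le0$, so $\prod_iw_{\hat\theta}(z_i)\ge\exp(-\lambda\sum_ig_{\hat\theta}(z_i))\ge1$. Hence

$$
L_S(\hat\theta)\ge\exp\!\big(\tfrac{N\lambda}2(\mathcal E(\hat\theta)-t\Delta)\big). \tag{B2}
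$$

*Conclusion.* By (B1), (B2) and Jensen's inequality,

$$
\mathbb E\,\mathcal E(\hat\theta)\le t\Delta+\frac{2\ln D}{N\lambda}\le t\Delta+\frac\varepsilon t .
$$

Taking $t=1$ proves (a). Taking $t=\sqrt\varepsilon/(\sqrt\varepsilon+\sqrt\Delta)$ bounds the right side by $\varepsilon+2\sqrt{\Delta\varepsilon}$, which proves (b).

Finally, (B1) and Markov's inequality give $L_S(\hat\theta)\le D/\delta$ with probability at least $1-\delta$. On this event, (B2) gives $\mathcal E(\hat\theta)\le t\Delta+\varepsilon'/t$, where $\varepsilon'=\varepsilon+128B^2\ln(1/\delta)/N$. Choose $t$ as above with $\varepsilon'$ in place of $\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

### 1. A single-qubit counterexample

For $x\in\{0,1\}$, apply $R_Y(-\pi x/2)$ to $|0\rangle$, then the trainable gate $R_Y(\phi)$, and measure Pauli $Z$. This gives $f_\phi(0)=\cos\phi$ and $f_\phi(1)=\sin\phi$. Let $(x,y)$ equal $(0,\frac12)$ with probability $\frac23$, and each of $(1,1)$ and $(1,-1)$ with probability $\frac16$. Then

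$$
R(f_\phi)=\tfrac23(\cos\phi-\tfrac12)^2+\tfrac13(\sin^2\phi+1)=\tfrac12+\tfrac13(1-\cos\phi)^2 .
$$

The prediction error is therefore $u^2/3$, where $u=1-\cos\phi$.

Let $r$ be the fraction of samples with $x_i=0$. Put $\beta=2-3r$ and $\gamma=\frac2N\sum_ix_iy_i$. The empirical risk is

$$
r(\cos\phi-\tfrac12)^2+(1-r)(\sin^2\phi+1)-\gamma\sin\phi .
$$

It is smooth and periodic, so its derivative vanishes at every minimizer. This reads $\gamma\cos\phi=(\beta+2(2r-1)u)\sin\phi$. Since $\sin^2\phi\le2u$, every minimizer satisfies

$$
|\gamma|\,|1-u|\le(|\beta|+2u)\sqrt{2u}. \tag{C1}
$$

The variable $\beta$ has mean $0$ and variance $2/N$, so $\mathbb P(|\beta|\le N^{-1/3})\to1$. By the central limit theorem, $\sqrt N\gamma$ converges in law to $\mathcal N(0,4/3)$, so $\mathbb P(|\gamma|\ge N^{-1/2})$ tends to a limit above $0.38$. For large $N$, both events hold together with probability at least $1/3$.

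On their intersection, $u<N^{-1/3}/8$ is impossible: the left side of (C1) would be at least $\frac78N^{-1/2}$ and the right side at most $\frac58N^{-1/2}$. Thus

$$
\mathbb E\,\mathcal E(\hat\theta)\ge\tfrac13\cdot\tfrac13\cdot\tfrac1{64}N^{-2/3}=N^{-2/3}/576 .
$$

This proves (a). ∎

### 2. The minimax bound

We use the following form of Assouad's lemma [15].

**Lemma 2.** *Let $p_s$, $s\in\{\pm1\}^m$, be probability densities whose affinity $\int\sqrt{p_sp_{s'}}$ is at least $1-\frac1{4N}$ whenever $s$ and $s'$ differ in one coordinate. Draw $s$ uniformly and then $N$ independent samples from $p_s$. For each $j$, any guess of $s_j$ from the samples is wrong with probability at least $1/8$.*

*Proof.* Fix the other coordinates, and let $p,q$ be the two possible densities of the whole sample. The error probability is at least $\frac12\int\min(p,q)$. By the Cauchy–Schwarz inequality,

$$
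2\int\min(p,q)\ge\int\min(p,q)\int\max(p,q)\ge\Big(\int\sqrt{pq}\Big)^2\ge\Big(1-\frac1{4N}\Big)^{2N}\ge\frac12 .
$$

The claim follows. ∎

Put $\tau=\sqrt{T/(2N)}\le\frac12$ and $a=\tau+\sqrt{2A}\le1$. Use $T$ control qubits and one output qubit. The input $x=(j,b)\in\{1,\dots,T\}\times\{0,1\}$ is encoded by flipping control qubit $j$ and applying $R_Y(-\pi b/2)$ to the output qubit. The $k$th trainable gate applies $R_Y(\phi_k)$ to the output qubit, controlled on qubit $k$. Measuring $aZ$ on the output qubit gives

$$
f_\phi(j,b)=a\cos(\phi_j-\pi b/2). \tag{C2}
$$

For $s\in\{\pm1\}^T$, let $x$ be uniform and let $y\in\{\pm1\}$ have conditional mean $\eta_s(j,b)=\tau s_j(1-b)$. Then

$$
\|f_\phi-\eta_s\|^2=\frac{(a-\tau)^2}2+\frac{a\tau}T\sum_{j=1}^T(1-s_j\cos\phi_j).
$$

The first term is the approximation error and equals $A$. The second term is the prediction error.

Neighboring distributions have affinity

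$$
1-\frac{1-\sqrt{1-\tau^2}}{2T}\ge1-\frac{\tau^2}{2T}=1-\frac1{4N}.
$$

Given the learner's output $\phi$, guess $s_j$ by the sign of $\cos\phi_j$, breaking ties arbitrarily. Each wrong guess contributes at least $a\tau/T$ to the prediction error. By Lemma 2, the expected prediction error averaged over $s$ is at least

$$
\frac{a\tau}8=\frac T{16N}+\frac18\sqrt{\frac{AT}N}.
$$

Some $s$ attains at least this average, which proves (b). ∎

## Appendix D: Proof of Theorem 3

### 1. The upper bound

Only the weight in Appendix B changes. Write $h=f_\theta-f^*$. Then $|h|\le2B$, $\mathcal E(\theta)=\|h\|^2$, and $g_\theta=h(h-2\xi)\ge-\xi^2$. Take $\lambda=1/(12(B^2+\sigma^2))$. By Taylor's theorem,

$$
w_\theta:=1-\lambda g_\theta+\tfrac12\lambda^2g_\theta^2\,e^{\lambda\xi^2}\ge e^{-\lambda g_\theta}.
$$

Since $\lambda\sigma^2\le\frac14$, Gaussian integration gives $\mathbb E\,e^{\lambda\xi^2}\le\sqrt2$ and $\mathbb E\,\xi^2e^{\lambda\xi^2}\le2\sqrt2\,\sigma^2$, while $\mathbb E\,\xi e^{\lambda\xi^2}=0$. Consequently

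$$
\tfrac12\,\mathbb E\big[g_\theta^2e^{\lambda\xi^2}\big]\le6(B^2+\sigma^2)\|h\|^2,\qquad\text{so}\qquad\bar w(\theta)\le1-\tfrac\lambda2\mathcal E(\theta).
$$

The new weight still has degree at most $8$ in each coordinate of $\theta$, and $\bar w$ is still positive and continuous. Hence (B1) and (B2) hold with $\Delta=0$. They give $\mathbb E\,\mathcal E(\hat\theta)\le2\ln D/(N\lambda)$, which is at most the stated bound.

### 2. The lower bound

Put $\tau=\sigma/\sqrt{2N}$. Suppose that $\mathcal H$ contains all the functions $f_s=f_0+\tau\sum_{j=1}^ms_j\psi_j$ with $s\in\{\pm1\}^m$, where for some $\kappa>0$

$$
\|\psi_j\|\le1\quad\text{for all }j,\qquad\Big\|\sum_jc_j\psi_j\Big\|^2\ge\kappa\sum_jc_j^2\quad\text{for all }c\in\mathbb R^m .
$$

The sample distributions of two targets that differ only in $s_j$ have affinity

$$
\mathbb E_x\exp\!\big(-\tau^2\psi_j(x)^2/(2\sigma^2)\big)\ge1-\frac1{4N}.
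$$

Given a learner's output $\hat f$, let $\sum_jc_j\psi_j$ be the orthogonal projection of $\hat f-f_0$ onto the span of the $\psi_j$. The prediction error is $\|\hat f-f_s\|^2\ge\kappa\sum_j(c_j-\tau s_j)^2$. Guess $s_j$ by the sign of $c_j$. Each wrong guess contributes at least $\kappa\tau^2$, so by Lemma 2 some $s$ has

$$
\mathbb E\,\|\hat f-f_s\|^2\ge\frac{\kappa m\tau^2}8=\frac{\kappa\,m\,\sigma^2}{16N}. \tag{D1}
$$

Now take the model (C2) with $a=1$, and let $x$ be uniform on the inputs $(j,0)$. On these inputs $\mathcal H$ contains every function with values in $[-1,1]$. If $N\ge\sigma^2T/2$, then $\tau\sqrt T\le1$. So (D1) applies with $f_0=0$, $\psi_j=\sqrt T\,\mathbf 1_{x=(j,0)}$, $m=T$ and $\kappa=1$. ∎

*Remark.* Inequality (D1) also covers the 2-local model used in [1]. That model has $T=15m$ parameters and realizes the functions $\sum_{j=1}^m\alpha_j|\langle v_j|x_j\rangle|^2$, where the inputs $x_j$ and the trainable vectors $v_j$ range over the unit sphere of $\mathbb C^4$. Assume that the real weights $\alpha_j$ are nonzero and that the input law is at least $C_1$ times the uniform law.

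For $N\ge2\sigma^2/\min_j\alpha_j^2$, choose $t_j$ with $\alpha_j\sin2t_j=2\tau$, and set $v_j=(\cos t_j,\,s_j\sin t_j,\,0,\,0)$. This gives a family $f_s$ with $\psi_j=2\,\mathrm{Re}(\bar x_{j,1}x_{j,2})$, so $|\psi_j|\le1$. Under the uniform law, the $\psi_j$ are independent and centered with variance $1/10$. We may therefore take $\kappa=C_1/10$, and the minimax prediction error is at least $C_1\sigma^2T/(2400N)$.
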